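# Popescu–Rohrlich Boxes and Ebits Achieve the No-Signalling Assisted Zero-Error Capacity of Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Winter studied zero-error communication assisted by arbitrary quantum no-signalling correlations, and asked whether a universal correlation would do equally well. We show that two fixed resources suffice: Popescu–Rohrlich (PR) boxes and ebits. For every finite-dimensional quantum channel, $n$ uses together with $O(n)$ boxes and ebits transmit the optimal no-signalling assisted number of messages, up to a factor polynomial in $n$, with zero error.

For classical-quantum channels the capacity is reached with one box per transmitted bit and $O(\log n)$ ebits, and with no entanglement if the outputs are pure. One box per bit is necessary when no two outputs are orthogonal. As a consequence, the logarithm of the Lovász number of a graph is the least zero-error capacity of a pure-state channel compatible with the graph, when the only assistance is PR boxes, or alternatively classical feedback.

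## I. Introduction

How well one channel can simulate another depends on what else the sender (Alice) and the receiver (Bob) share. The dependence is especially strong when no error is tolerated. For a classical channel, the unassisted zero-error capacity is a notoriously difficult graph parameter [2]. With arbitrary no-signalling correlations it becomes the logarithm of the fractional packing number [3].

Duan and Winter [1] extended this theory to quantum channels, assisted by arbitrary bipartite quantum operations that cannot signal. They expressed the one-shot capacity as a semidefinite programme (SDP) and determined the asymptotic capacity of classical-quantum (cq) channels. From this they derived an operational meaning of the Lovász number [4]. Duan and Wang [5] later reduced the finite-length loss in the cq theorem to a constant factor. For general channels, the natural extension of the cq formula fails in both directions [5, 6], and multiplicative SDP upper bounds have recently been found [7].

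All these coding theorems use a quantum no-signalling device built specially for the channel and the block length. The fifth open problem of [1] asks whether a universal resource suffices, at least for cq-channels. The question is prompted by the classical case, where one can use a list code of Elias [8] and let a simple box resolve the list.

There are two reasons to doubt a positive answer. First, Dalai, Girardi and Lami [9] showed that list codes fall short for quantum outputs. The trine channel has list capacity $\log\frac32$ for every list size $L\ge2$, whereas its no-signalling assisted capacity is $1$. Second, no finite set of boxes exactly simulates even all classical no-signalling correlations [10], and approximate simulation does not preserve zero error.

In this paper we answer the question affirmatively for all channels, using the PR box [11] and the ebit. PR boxes were previously known to help particular classical channels [12, 13]. Our decoder produces a list of two candidates for one digit of the codeword, resolves the list with boxes, and then *undoes its measurement exactly* before turning to the next digit.

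We now fix notation and state the results. All spaces are finite-dimensional, and $\log$ is binary. Let $K$ be the span of the Kraus operators of a channel from $A$ to $B$, called its non-commutative bipartite graph. Take $R\cong A$ and $|\Phi\rangle=\sum_i|i\rangle_R|i\rangle_A$, and let $P$ project onto $\mathcal K=(1\otimes K)|\Phi\rangle\subseteq R\otimes B$. By [1], the largest number of messages with no-signalling assistance is the integer part of
$$
\Upsilon(K)=\max \operatorname{Tr}S_R\quad\text{s.t.}\quad 0\le E_{RB}\le S\otimes 1,\quad \operatorname{Tr}_RE=1_B,\quad \operatorname{Tr}P(S\otimes1-E)=0. \tag{1}
$$
The corresponding capacity is $C_{0,\rm NS}(K)=\sup_n\frac1n\log\Upsilon(K^{\otimes n})$.

Write $M_{\rm PR}(K)$ for the largest number of messages that can be sent without error using finitely many PR boxes and ebits, and $C_{0,\rm PR}(K)$ for the corresponding capacity.

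**Theorem 1.** *For every non-commutative bipartite graph $K$ there is a constant $c$ such that, for all $n\ge2$,*
$$
n^{-c}\,\Upsilon(K^{\otimes n})\le M_{\rm PR}(K^{\otimes n})\le\Upsilon(K^{\otimes n}).
$$
*The lower bound is achieved with $O(n)$ boxes and $O(n)$ ebits. In particular, $C_{0,\rm PR}(K)=C_{0,\rm NS}(K)$.*

The proof, in Section IV, does not need a formula for $C_{0,\rm NS}(K)$.

For a cq-channel $x\mapsto\rho_x$, the *cq-graph* $K$ is specified by the support projections $P_x$. We call it *pure* if these have rank one. Its semidefinite packing number is
$$
\begin{aligned}
\mathsf A(K)&=\max\Big\{\sum_xs_x:\ s_x\ge0,\ \sum_xs_xP_x\le1\Big\}\\
&=\min\{\operatorname{Tr}T:\ T\ge0,\ \operatorname{Tr}P_xT\ge1\ \forall x\}.
\end{aligned}\tag{2}
$$
It is shown in [1] that $\mathsf A$ is multiplicative and that $\mathsf A(K)^n/\mathrm{poly}(n)\le\Upsilon(K^{\otimes n})\le\mathsf A(K)^n$. We obtain a lower bound of the same form from much weaker assistance, and already for one channel use.

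**Theorem 2.** *Let $K$ be a cq-graph with output dimension $d$. Put $\ell=4\log d+2$, and let $r\ge8\log\ell$ be an integer. One use of $K$, with $b$ PR boxes and at most $r$ ebits, transmits $b$ bits with zero error, for some*
$$
b\ \ge\ \log\mathsf A(K)-12\log\ell-\frac4r\log\mathsf A(K).
$$
*If also $r\ge\log\mathsf A(K)$, the last term can be omitted.*

Thus $n$ uses carry at least $\mathsf A(K)^n/(4n\log d+2)^{12}$ messages. Taking the smallest allowed $r$ shows that $O(\log n)$ ebits already achieve the capacity.

**Theorem 3.** *Let $K$ be a pure cq-graph and put $\ell=4\log\mathsf A(K)+2$. One use of $K$, with $b$ PR boxes and no entanglement, transmits $b$ bits with zero error, for some $b\ge\log\mathsf A(K)-12\log\ell$.*

Both theorems are proved in Section III. There we also show that the number of boxes cannot be reduced when no two outputs are orthogonal.

Call a cq-graph *compatible* with a graph $G$ if distinct non-adjacent vertices have orthogonal outputs. Let $C_{0,\rm box}$ be the zero-error capacity with PR boxes alone. Let $C_{0,\rm F}$ be the zero-error capacity with only noiseless classical feedback from Bob to Alice.

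**Theorem 4.** *For every graph $G$,*
$$
\log\vartheta(G)=\min_KC_{0,\rm box}(K)=\min_KC_{0,\rm F}(K),
$$
*where $K$ ranges over the pure cq-graphs compatible with $G$.*

The second expression involves no resource beyond quantum mechanics. We prove it in Section V, and Section VI lists some open problems.

## II. Structure of codes assisted by PR boxes

### A. Definition of the codes

A PR box takes a bit $\xi$ from Alice and a bit $\eta$ from Bob. It returns bits $\alpha$ and $\beta$, uniformly distributed subject to $\alpha\oplus\beta=\xi\eta$. Each party receives its output as soon as it supplies its input. An ebit is a copy of $|\Phi_2\rangle=(|00\rangle+|11\rangle)/\sqrt2$.

In a *PR code*, the parties share $N$ boxes and finitely many ebits. Alice prepares the channel input by local quantum operations interleaved with uses of the boxes. Bob decodes the channel output in the same way. There is no other communication, and we may assume that both parties use every box.

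**Lemma 5.** *A PR code is a no-signalling assisted code, so $M_{\rm PR}(K)\le\Upsilon(K)$. Its $N$ boxes can be replaced by shared randomness and $N$ noiseless bits from Alice to Bob.*

**Proof.** Let $\mathcal E_{\xi,\alpha}$ be the completely positive map that Alice applies along the branch with input string $\xi$ and output string $\alpha$. Define $\mathcal D_{\eta,\beta}$ likewise for Bob. Their joint operation is
$$
2^{-N}\sum_{\alpha_i\oplus\beta_i=\xi_i\eta_i\ \forall i}\mathcal E_{\xi,\alpha}\otimes\mathcal D_{\eta,\beta}.
$$
For fixed $(\xi,\alpha)$, the sum of the compatible maps $\mathcal D_{\eta,\beta}$ is trace preserving, because it is Bob's strategy run against deterministic devices. So Bob cannot signal to Alice, and by symmetry Alice cannot signal to Bob.

For the second claim, take $\alpha$ to be shared randomness and let Alice send $\xi$. ∎

**Remark.** The "subset correlations" proposed in [1] contain the PR box. They take an element $i$ and an $L$-set $I\ni i$, and return random additive shares modulo $L$ of the position of $i$ in $I$. Let Alice enter $2$ or $4$, let Bob enter $\{1,2,3,4\}$ or $\{1,2,4,5\}$, and reduce the outputs modulo $2$.

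### B. A list measurement that can be undone

Vectors with a diagonally dominant Gram matrix can be decoded to a list of two. This is used in [9], following [15], and a similar measurement appears in [14]. We need a version for subspaces that preserves the state inside each subspace.

**Lemma 6.** *Let $q\ge2$, and let $V_1,\dots,V_q$ be isometries into a common space with $\|V_i^\dagger V_j\|\le1/(q-1)$ for $i\ne j$. There is an instrument with the following property. On any state supported in the range of $V_i$, its outcome is a pair $\{i,j\}$ containing $i$. Moreover, an operation depending only on $i$ and $j$ restores that state exactly.*

**Proof.** For each pair, the matrix
$$
\begin{pmatrix}1&(q-1)V_i^\dagger V_j\\ (q-1)V_j^\dagger V_i&1\end{pmatrix}
$$
is positive semidefinite. Hence there are isometries $W_{ij},W_{ji}$ into a space $\mathcal F_{\{i,j\}}$ with $W_{ij}^\dagger W_{ji}=(q-1)V_i^\dagger V_j$. Define maps into the direct sum of all these spaces by
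$$
\widetilde V_i=(q-1)^{-1/2}\bigoplus_{j\ne i}W_{ij}.
$$
Then $\widetilde V_i^\dagger\widetilde V_j=V_i^\dagger V_j$ for all $i,j$. So there is an isometry $Y$, defined on the span of the ranges, with $YV_i=\widetilde V_i$.

Apply $Y$ and measure the summand, completing the instrument arbitrarily outside the span. An input $V_i\phi$ yields a pair $\{i,j\}$ and the state $W_{ij}\phi$. The partial isometry $V_iW_{ij}^\dagger$ restores it. ∎

### C. Resolving a list without communication

The next lemma combines van Dam's inner product protocol [16] with the encoding used in [12] for $k=2$.

**Lemma 7.** *Using $k-1$ PR boxes, Alice can encode $k-1$ message bits in a string $v\in\{0,1\}^k$ so that the following holds. Given any pair of distinct strings containing $v$, Bob determines $v$ and the message with certainty.*

**Proof.** Alice enters her message $\xi\in\{0,1\}^{k-1}$ into the boxes and sets $v=(\xi,\bigoplus_i\alpha_i)$.

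Given $\{v,v'\}$, Bob chooses $\eta$ with $(\eta,1)\cdot(v\oplus v')=1$ modulo $2$. This is possible because $v\oplus v'\ne0$. Entering $\eta$, he learns
$$
\bigoplus_i\beta_i=\Big(\bigoplus_i\alpha_i\Big)\oplus(\xi\cdot\eta)=(\eta,1)\cdot v,
$$
which distinguishes $v$ from $v'$. ∎

### D. Successive decoding

Each use of Lemma 7 costs one bit, so we want a few long digits. Fix a real $\ell\ge2$ and integers $a,r$ such that
$$
\ell\ge4a,\qquad g:=\lceil8\log\ell\rceil\le r\le a. \tag{3}
$$
Put $h_0=a-g$, and for $0\le h\le h_0$ define
$$
m(h)=\min\{a-h,\,r\},\qquad \nu_h=2^{-m(h)}.
$$

Consider isometries $Z_u$ into a common space, indexed by $u\in\{0,1\}^{h_0}$. A *block of height $h$* is a set of $2^h$ indices with a common prefix of length $h_0-h$. For a block $I$, let $Z_I$ be the row operator $(Z_u)_{u\in I}$, and put $\Gamma_I=Z_I^\dagger Z_I$.

Every block of height $h+1$ consists of a left half $I'$ and a right half $I$. We call the family *balanced* if all such pairs satisfy
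$$
\|\Gamma_{I'}\|\le2\quad\Longrightarrow\quad\|Z_I^\dagger Z_{I'}\|\le2\ell\sqrt{\nu_h}. \tag{4}
$$

**Proposition 8.** *Let $(Z_u)$ be balanced. Suppose that, for any $u$ of her choice, Alice can leave Bob with a state supported in the range of $Z_u$. By doing so once she can transmit $b=h_0-t$ bits with zero error, using $b$ PR boxes. Here $t$ is the number of decoding rounds, and*
$$
t\le4\log\ell-8+\frac{4a}r,\qquad b\ge a+7-12\log\ell-\frac{4a}r. \tag{5}
$$

**Proof.** Let $\delta_h$ be the maximum of $\|\Gamma_I-1\|$ over blocks of height $h$. Then $\delta_0=0$. As long as $\delta_h\le1$, condition (4) gives $\delta_{h+1}\le\delta_h+2\ell\sqrt{\nu_h}$. The sequence $\nu_h$ is non-decreasing, and we have $h\le\ell/4$ and $m(h)\ge8\log\ell$. By induction,
$$
\delta_h\le2\ell h\sqrt{\nu_h}\le\tfrac12\ell^2\sqrt{\nu_h}\le\tfrac12\,2^{-m(h)/4}\le2^{-\lceil m(h)/4\rceil}. \tag{6}
$$

Cut the index $u$ into digits as follows. Start at $h=h_0$, take a digit of length $k=\min\{h,\lceil m(h)/4\rceil\}$, and continue from $h-k$ until $h=0$. Let $t$ be the number of digits. Alice fills each digit using Lemma 7, and sends the state for the resulting $u$. This encodes $h_0-t$ bits and uses as many boxes.

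Suppose Bob knows the digits so far and holds the original state. The known digits specify a block $I$ of height $h$. The next digit selects one of its $q=2^k$ sub-blocks $I_1,\dots,I_q$.

Take unit vectors $Z_{I_i}\phi$ and $Z_{I_j}\phi'$ with $i\ne j$. By (6) we have $\delta_h\le1/q$, so
$$
|\langle Z_{I_i}\phi,Z_{I_j}\phi'\rangle|\le\delta_h\|\phi\|\,\|\phi'\|\le\frac{\delta_h}{1-\delta_h}\le\frac1{q-1}.
$$
Lemma 6 therefore applies to the ranges of the $Z_{I_i}$. Bob obtains two candidates for the digit, identifies the right one by Lemma 7, and restores his state. After $t$ rounds he knows the message.

It remains to count the rounds. Consider first those starting with $a-h<r$. Each of them, unless it is the final round, multiplies $a-h$ by at least $5/4$. Initially $a-h=g\ge8$, so their number is at most
$$
\log_{5/4}r\le4\log r\le4\log\ell-8.
$$
The other rounds start at heights at most $a-r$, and consecutive starting heights differ by at least $r/4$. There are at most $4a/r$ of them. Together with $g\le8\log\ell+1$, this proves (5). ∎

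## III. One-shot zero-error communication over cq-graphs

Throughout this section let $a=\lfloor\log\mathsf A(K)\rfloor$. Normalizing an optimal solution of (2) gives a probability distribution $p$ with
$$
\sum_xp_xP_x\le2^{-a}\,1. \tag{7}
$$
Taking the trace shows that $2^a\le d$. In both theorems, therefore, $\ell\ge4a+2$.

If $a<g=\lceil8\log\ell\rceil$, then $\log\mathsf A(K)<12\log\ell$ and both theorems hold with $b=0$. We may thus assume $a\ge g$, which implies $\ell\ge6$.

### A. Arbitrary output states

Different output supports may intersect, in which case no choice of codewords makes them nearly orthogonal. We use the entanglement to attach a quantum fingerprint of $u$ to the output.

We need two bounds from Tropp [17].

* *Chernoff bound.* Let $0\le X_i\le1$ be independent $d\times d$ matrices with $\|\sum_i\mathbb EX_i\|\le\mu$. For $s\ge6\mu$,
$$
\Pr\Big[\Big\|\sum_iX_i\Big\|\ge s\Big]\le d\,(e\mu/s)^s\le d\,2^{-s}.
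$$
* *Rademacher bound.* Let $B_i$ be fixed $d_1\times d_2$ matrices with $\|\sum_iB_iB_i^\dagger\|\le\sigma^2$ and $\|\sum_iB_i^\dagger B_i\|\le\sigma^2$. For independent uniform signs $\epsilon_i$,
$$
\Pr\Big[\Big\|\sum_i\epsilon_iB_i\Big\|\ge s\Big]\le(d_1+d_2)\,e^{-s^2/(2\sigma^2)}.
$$

**Proof of Theorem 2.** Replace $r$ by $\min\{r,a\}$, so that (3) holds, and put $D=2^r$.

*Choice of inputs.* Draw $x(u,z)$ independently from $p$, for all $u\in\{0,1\}^{h_0}$ and $z\in\{0,1\}^r$. Set
$$
\overline P_u=\frac1D\sum_zP_{x(u,z)}.
$$
For a block $I$ of height $h$, the mean of $\sum_{u\in I}D\overline P_u$ has norm at most $2^{h+r-a}\le D\nu_h$. Also $D\nu_h\ge1$. The Chernoff bound with $s=\ell D\nu_h$ shows that
$$
\Big\|\sum_{u\in I}\overline P_u\Big\|\le\ell\nu_h \tag{8}
$$
fails with probability at most $d2^{-\ell}=1/(4d^3)$. There are fewer than $2d$ blocks, so we can fix the inputs such that (8) holds for all of them.

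*Choice of bases.* Let $\{|k\rangle\}$ be the computational basis of $\mathbb C^D$ and $\{|\hat z\rangle\}$ the Hadamard basis. Define the projections
$$
Q_u=\sum_z|\hat z\rangle\langle\hat z|\otimes P_{x(u,z)},\qquad C_k=|k\rangle\langle k|\otimes1.
$$
They satisfy $\sum_kC_kQ_uC_k=1\otimes\overline P_u$.

Choose isometries $V_u$ with $V_uV_u^\dagger=Q_u$, and independent uniform signs $\epsilon_{uk}$. Put
$$
\Sigma_u=\sum_k\epsilon_{uk}|k\rangle\langle k|,\qquad Z_u=(\Sigma_u\otimes1)V_u.
$$

To signal $u$, Alice measures her half of the $r$ ebits in the real basis $\{\Sigma_u|\hat z\rangle\}_z$. On outcome $z$ she sends $x(u,z)$. Bob's half is then in the state $\Sigma_u|\hat z\rangle$, so his total state is supported in the range of $Z_u$.

*The family is balanced.* Consider halves $I',I$ of height $h$. Condition on the signs belonging to $I'$, and assume $\|\Gamma_{I'}\|\le2$. Then
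$$
Z_I^\dagger Z_{I'}=\sum_{u\in I}\sum_k\epsilon_{uk}B_{uk},
$$
where $B_{uk}$ has $V_u^\dagger C_kZ_{I'}$ in its $u$-th block row and zeros elsewhere. We compute
$$
\sum_{u,k}B_{uk}^\dagger B_{uk}=Z_{I'}^\dagger\Big(1\otimes\sum_{u\in I}\overline P_u\Big)Z_{I'},
$$
$$
\sum_{u,k}B_{uk}B_{uk}^\dagger=\bigoplus_{u\in I}V_u^\dagger\Big(1\otimes\sum_{u'\in I'}\overline P_{u'}\Big)V_u.
$$
By (8), both have norm at most $2\ell\nu_h$. The two dimensions of $B_{uk}$ add up to at most $2^{h+1}Dd\le d^3$.

The Rademacher bound now shows that (4) fails for this pair with probability at most $d^3e^{-\ell}<1/(4d)$. There are fewer than $d$ pairs, so some choice of signs gives a balanced family.

Since $a>\log\mathsf A(K)-1$, Proposition 8 yields
$$
b\ge\log\mathsf A(K)+6-12\log\ell-\frac{4a}r.
$$
If $r=a$, the right-hand side exceeds $\log\mathsf A(K)-12\log\ell$. This proves both claims. ∎

### B. Pure output states

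For pure outputs we select the codewords one at a time. The selection uses the trace-exponential method of Ahlswede and Winter, in the greedy form due to Wigderson and Xiao [18].

**Proof of Theorem 3.** Write $P_x=|\psi_x\rangle\langle\psi_x|$ and take $r=a$ in (3), so that $\nu_h=2^{h-a}$. Here $r$ is only a parameter, and no ebits are used. We choose $Z_u=|\psi_{x(u)}\rangle$ in lexicographic order of $u$.

Call $h$ *active* for $u$ if $u$ lies in a right half $I$ of height $h$ whose left half $I'$ has $\|\Gamma_{I'}\|\le2$. That left half has already been chosen. For active $h$, define the $2^h\times2^h$ matrices
$$
Y_h(x)=\frac{Z_{I'}^\dagger P_xZ_{I'}}{4a\nu_h},\qquad T_h=\sum_{v\in I,\ v<u}Y_h(x(v)).
$$

If $x$ is drawn from $p$, then (7) gives $\mathbb EY_h(x)\le2^{-h}\Gamma_{I'}/(4a)$. Using $\operatorname{Tr}\Gamma_{I'}=2^h$ and $\|\Gamma_{I'}\|\le2$, we get
$$
\mathbb E\operatorname{Tr}Y_h(x)\le\frac1{4a},\qquad \mathbb E\operatorname{Tr}e^{T_h}Y_h(x)\le\frac{2^{-h}}{2a}\operatorname{Tr}e^{T_h}.
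$$
At most $a$ heights are active. By Markov's inequality, with probability at least $1/4$ all of them satisfy
$$
\operatorname{Tr}Y_h(x)\le1,\qquad\operatorname{Tr}e^{T_h}Y_h(x)\le2^{-h}\operatorname{Tr}e^{T_h}.
$$
Let $x(u)$ be such an $x$.

For $0\le Y\le1$ we have $e^Y\le1+2Y$. The Golden–Thompson inequality therefore gives
$$
\operatorname{Tr}e^{T_h+Y_h(x(u))}\le(1+2^{1-h})\operatorname{Tr}e^{T_h}.
$$
Once all $2^h$ elements of $I$ are chosen, this trace is at most $2^he^2$. Hence
$$
\frac{\|Z_I^\dagger Z_{I'}\|^2}{4a\nu_h}=\Big\|\sum_{v\in I}Y_h(x(v))\Big\|\le h+2\le a,
$$
which implies (4). Proposition 8 with $r=a$ completes the proof. ∎

### C. The number of boxes

The *confusability graph* of a cq-graph joins two inputs when their outputs are not orthogonal.

**Proposition 9.** *Let $K$ be a cq-graph with confusability graph $G$. A zero-error PR code for $K^{\otimes n}$ with $N$ boxes and any number of ebits has at most $2^N\vartheta(G)^n$ messages. In particular, if no two outputs are orthogonal, transmitting $b$ bits requires at least $b$ boxes.*

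**Proof.** By Lemma 5, the code yields an entanglement-assisted code for $K^{\otimes n}$ together with $N$ noiseless bits. The confusability graph of this combined channel has Lovász number $2^N\vartheta(G)^n$, by multiplicativity [4]. The Lovász number bounds the size of entanglement-assisted zero-error codes [19]. A complete graph has $\vartheta=1$. ∎

## IV. Asymptotic capacity of general quantum channels

We reduce a general channel to a cq-graph. If the optimal $S$ in (1) were proportional to the identity, super-dense coding would do this. The difficulty is to handle an arbitrary spectrum exactly, with only ebits and very little extra communication.

### A. A dyadic solution of the SDP

Following [5], let $\widehat\Upsilon(K)$ be the value of (1) with the constraint $\operatorname{Tr}_RE=1$ relaxed to $\operatorname{Tr}_RE\le1$. Clearly $1\le\Upsilon\le\widehat\Upsilon$.

**Lemma 10.** *We have $\widehat\Upsilon(K_1\otimes K_2)\le d_{A_2}d_{B_2}\widehat\Upsilon(K_1)$. In particular, $\widehat\Upsilon(K)\le d_Ad_B$.*

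**Proof.** Let $(S,E)$ be feasible for the product. Let $J$ be the Choi matrix of a channel with graph $K_2$, so that $\operatorname{Tr}_{B_2}J=1$ and $\|J\|\le d_{A_2}$. Put
$$
S'=\operatorname{Tr}_{R_2}S,\qquad E'=\operatorname{Tr}_{R_2B_2}[E(1\otimes J)].
$$
Then $0\le E'\le S'\otimes1$ and $\operatorname{Tr}P_1(S'\otimes1-E')=0$. Moreover, $\operatorname{Tr}_{R_1}E'\le d_{A_2}d_{B_2}1$. Dividing by $d_{A_2}d_{B_2}$ gives a feasible point for $K_1$. The last claim is the case of a one-dimensional $K_1$. ∎

From now on we write $S$ for $S\otimes1_B$ where convenient. For $S>0$, let $(PSP)^{-1}$ denote the inverse on $\mathcal K$, extended by zero. The projection onto $S^{1/2}\mathcal K$ is $\Pi=S^{1/2}(PSP)^{-1}S^{1/2}$. Define
$$
F(S)=\operatorname{Tr}_R\big[S^{1/2}\Pi S^{1/2}\big]=\operatorname{Tr}_R\big[S^2(PSP)^{-1}\big].
$$

**Lemma 11.** *There is an $S>0$ with $\operatorname{Tr}S\ge\widehat\Upsilon(K)$ and $\|F(S)\|\le8$ whose eigenvalues have the form $2^j/d_A$, with integers $0\le j\le L$ and $2^L\le4d_A\widehat\Upsilon(K)$.*

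**Proof.** Take an optimal pair for $\widehat\Upsilon(K)$ and add $1/d_A$ times the identity to both operators. The resulting pair $(S_1,E_1)$ satisfies $E_1P=S_1P$ and $\operatorname{Tr}_RE_1\le2$.

The operator $E_1^{1/2}(PE_1P)^{-1}E_1^{1/2}$ is a projection, so
$$
S_1(PS_1P)^{-1}S_1=E_1(PE_1P)^{-1}E_1\le E_1.
$$
Hence $F(S_1)\le2$.

Obtain $S$ by rounding each eigenvalue of $S_1$ up to the nearest $2^j/d_A$. Then $S^2\le4S_1^2$ and $(PSP)^{-1}\le(PS_1P)^{-1}$. The expression $\operatorname{Tr}_R[(X_R\otimes1)Y_{RB}]$ is operator monotone in each of $X,Y\ge0$. Thus $F(S)\le4F(S_1)\le8$.

Finally, $\|S\|\le2(\widehat\Upsilon(K)+1)\le4\widehat\Upsilon(K)$. ∎

### B. Creating an ebit in superposition

Producing a superposition of different amounts of entanglement from ebits normally requires communication [20]. A PR box can do it instead. Boxes have been used to correct phases in [21, 22], and the next lemma uses one in the same way.

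**Lemma 12.** *Let Alice and Bob each hold a control qubit and a target qubit. With one ebit, one PR box and no communication, they can perform*
$$
|00\rangle|\chi_0\rangle+|11\rangle|{+}{+}\rangle|\chi_1\rangle\ \longmapsto\ |00\rangle|\chi_0\rangle+|11\rangle|\Phi_2\rangle|\chi_1\rangle
$$
*exactly. The first two qubits are the controls. Here $\chi_0$ is any vector of the targets and all other systems, and $\chi_1$ is any vector of the other systems.*

**Proof.** A local Hadamard gate brings the ebit into the form $|\gamma\rangle=\frac12\sum_{\xi,\eta}(-1)^{\xi\eta}|\xi\eta\rangle$. Conditioned on the control being $1$, each party swaps its target with its resource qubit. Each then measures the resource qubit in the computational basis.

On outcomes $\xi,\eta$, the normalized state is
$$
(-1)^{\xi\eta}|00\rangle|\chi_0\rangle+|11\rangle|\gamma\rangle|\chi_1\rangle.
$$
The parties enter $\xi,\eta$ into the box and apply the Pauli operators $Z^\alpha$ and $Z^\beta$ to their controls. Since $\alpha\oplus\beta=\xi\eta$, the sign becomes a global phase. A controlled Hadamard gate on Bob's target finishes the transformation. ∎

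### C. Reduction to a cq-graph

**Proposition 13.** *Let $S>0$ have eigenvalues $s_02^{j(i)}$, with integers $0\le j(i)\le L$. Put $N_S=\sum_i2^{j(i)}$ and $\lambda=\lceil\log(L+1)\rceil$, and let $D\ge N_S$ be a power of two.*

*One use of $K$, together with $2\lambda$ noiseless bits, $L$ PR boxes and $\log D+L+\lambda$ ebits, simulates a cq-channel whose outputs are supported on the projections of a cq-graph $K'$. This graph has output dimension $2^{\lambda+L}Dd_B$ and satisfies*
$$
\frac1{\mathsf A(K')}\le\frac{\|F(S)\|}{\operatorname{Tr}S}+\frac{N_S}D. \tag{9}
$$

**Proof.** Write $|\Phi\rangle$ using the eigenbasis $|i\rangle$ of $S$ on $R$ and the conjugate basis on $A$. Abbreviate $j(i)$ to $j$.

Label computational basis vectors of $\mathbb C^D$ as $|c,i,v\rangle$, where $1\le c\le\lfloor D/N_S\rfloor$ and $v\in\{0,1\}^j$. Let $\Lambda$ project onto the fewer than $N_S$ remaining basis vectors.

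An input of the new channel is a pair $x=(W,\theta)$. Here $W$ is a Pauli operator on $\log D$ qubits, and $\theta=(\theta_0,\dots,\theta_L)$ is a string of signs. The protocol is as follows.

1. Alice applies $W^T$ to her half of $\log D$ ebits. She then makes the projective measurement whose outcomes are the values of $c$ and $\Lambda$. On outcome $c$ the shared state is $N_S^{-1/2}\sum_{i,v}|i,v\rangle\otimes W|c,i,v\rangle$.

2. She applies the isometry
$$
|i,v\rangle\longmapsto\theta_j\,|i\rangle_A\otimes|v\rangle|+\rangle^{\otimes(L-j)}\otimes|j\rangle
$$
and teleports the last register to Bob. This uses $\lambda$ ebits and $2\lambda$ bits. Bob prepares $L$ qubits in the state $|+\rangle$.

3. For $s=1,\dots,L$, they apply Lemma 12 to the $s$-th qubits of their $L$-qubit registers. The control bit indicates whether $s>j$. Alice computes it reversibly from $A$, Bob computes it from his copy of $j$, and both uncompute it afterwards.

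4. Alice discards her $L$ qubits and sends $A$ through the channel.

If step 1 gives the outcome $\Lambda$, Alice completes the protocol with an arbitrary state. Bob never acts on $\mathbb C^D$, so in this case his state is supported on $W\Lambda W^\dagger\otimes1$.

Now suppose the outcome is $c$. Define an isometry on $R\otimes(\mathbb C^2)^{\otimes L}$ by
$$
Y_{x,c}\,|i\rangle|vw\rangle=\theta_j\,|j\rangle\otimes W|c,i,v\rangle\otimes|+\rangle^{\otimes j}|w\rangle,\qquad v\in\{0,1\}^j,\quad w\in\{0,1\}^{L-j}.
$$
After step 3 the shared state is
$$
\sum_i\sqrt{\frac{2^{j}}{N_S}}\;2^{-L/2}\sum_{f\in\{0,1\}^L}|i\rangle_A|f\rangle\otimes Y_{x,c}|i\rangle|f\rangle.
$$
Up to Bob's isometry $Y_{x,c}$, this is the normalized vector $S^{1/2}|\Phi\rangle$ tensored with $L$ ebits. After step 4, Bob's state is therefore supported on
$$
P'_{x,c}=(Y_{x,c}\otimes1_B)(\Pi_{RB}\otimes1)(Y_{x,c}\otimes1_B)^\dagger.
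$$
The projections for the different outcomes of step 1 are orthogonal on $\mathbb C^D$. We define $K'$ by the projections
$$
P'_x=\sum_cP'_{x,c}+W\Lambda W^\dagger\otimes1.
$$

It remains to average over uniform $x$. The signs remove all terms between different values of $j$. The Pauli average maps an operator $X$ on $\mathbb C^D$ to $(\operatorname{Tr}X)1/D$. Hence
$$
\mathbb E_xP'_{x,c}=\sum_j|j\rangle\langle j|\otimes\frac{1_D}D\otimes\big(|+\rangle\langle+|^{\otimes j}\otimes1\big)\otimes2^j\!\!\sum_{i:\,j(i)=j}\!\!\langle i|\Pi|i\rangle .
$$
This is at most
$$
\frac1D\,1\otimes\sum_i2^{j(i)}\langle i|\Pi|i\rangle=\frac{N_S}D\;1\otimes\frac{F(S)}{\operatorname{Tr}S}.
$$
There are at most $D/N_S$ values of $c$, and the term with $\Lambda$ contributes at most $N_S/D$. So $\|\mathbb E_xP'_x\|$ is bounded by the right-hand side of (9). Uniform weights in (2) give the claim. ∎

### D. The capacity theorem

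**Proof of Theorem 1.** The upper bound is Lemma 5. If $C_{0,\rm NS}(K)=0$, then $\Upsilon(K^{\otimes n})=1$ for all $n$ and there is nothing more to prove. Otherwise, the feasibility theorem of [1, Sec. VI] gives $\|\operatorname{Tr}_RP\|<d_A$. All implied constants below depend only on $K$.

We first produce the noiseless bits. Apply Proposition 13 with $S=1$ and $L=0$, which needs none of them. Since $F(1)=\operatorname{Tr}_RP$, a sufficiently large $D$ gives a cq-graph $K'$ with $\mathsf A(K')>1$. By Theorem 2, $n'$ uses of $K$ then transmit $n'\log\mathsf A(K')-O(\log n')$ bits, using $O(n')$ boxes and ebits.

For the main transmission, apply Lemma 11 to $K^{\otimes(n-n')}$, and write $\widehat\Upsilon=\widehat\Upsilon(K^{\otimes(n-n')})$. Lemma 10 shows that $L=O(n)$ and $\log N_S=O(n)$, uniformly in $n'$. Let $D$ be the least power of two that is at least $N_S\widehat\Upsilon$. Proposition 13 yields a cq-graph $K''$ with output dimension $2^{O(n)}$ and
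$$
\mathsf A(K'')\ge\widehat\Upsilon/9.
$$
The simulation costs $O(n)$ boxes and ebits, and $2\lambda=O(\log n)$ noiseless bits. We choose $n'=O(\log n)$ large enough to carry these bits.

Now apply Theorem 2 to $K''$. With $O(n)$ further boxes and ebits, it transmits
$$
b\ge\log\widehat\Upsilon-O(\log n)\ge\log\Upsilon(K^{\otimes n})-n'\log(d_Ad_B)-O(\log n)
$$
bits, where the second inequality is Lemma 10.

None of Alice's operations requires information from Bob. She can therefore complete all of them and use the $n$ channels in parallel. Bob first decodes the $n'$ auxiliary uses, then performs his part of Proposition 13, and finally decodes $K''$. This proves the bound for large $n$. Increasing $c$ covers the remaining $n\ge2$. ∎

**Remark.** Entanglement cannot be dropped from Theorem 1. The noiseless qubit channel has $C_{0,\rm NS}=2$. Without ebits, Alice's record determines the state she sends, so a code for $n$ uses is a PR code for a cq-graph of output dimension $2^n$. By Lemma 5 and $\Upsilon\le\mathsf A\le2^n$, its rate is at most $1$.

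## V. The Lovász number, PR boxes and classical feedback

Shannon [2] showed that feedback raises the zero-error capacity of a classical channel to the logarithm of its fractional packing number, provided two inputs are non-confusable. Our decoder gives the analogue for pure outputs. For quantum feedback and general channels, see [14].

**Proposition 14.** *Every pure cq-graph satisfies $C_{0,\rm box}(K)=\log\mathsf A(K)$ and $C_{0,\rm F}(K)\le\log\mathsf A(K)$. If two of its outputs are orthogonal, then $C_{0,\rm F}(K)=\log\mathsf A(K)$.*

**Proof.** The statement about boxes follows from Theorem 3, Lemma 5 and $\Upsilon(K^{\otimes n})\le\mathsf A(K)^n$.

For achievability with feedback, assume $\mathsf A(K)>1$, the other case being trivial. Take the balanced family constructed for $K^{\otimes n}$ in the proof of Theorem 3. Its index $u$ now serves as the message, and has $n\log\mathsf A(K)-O(\log n)$ bits.

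In each decoding round, Bob feeds back his pair of candidates. Alice indicates the correct one with one further channel use, employing the two orthogonal outputs. By (5) with $r=a$, there are $O(\log n)$ rounds.

The converse is the standard amortization argument for the fidelity of cq-channels, as in [23]. The dual programme in (2) gives a state $\sigma$ with $\langle\psi_x|\sigma|\psi_x\rangle\ge1/\mathsf A(K)$ for all $x$. Fix a message. Compare the real protocol with a second one, in which the channel always outputs $\sigma$.

Let $f(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$, evaluated on the two global states. Local operations, feedback and the measurement of the channel input cannot decrease $f$. Let $\rho_x,\tau_x$ be the unnormalized states of the remaining systems when the input is $x$. Then
$$
\sum_xf(\rho_x\otimes P_x,\ \tau_x\otimes\sigma)\ge\mathsf A(K)^{-1/2}\sum_xf(\rho_x,\tau_x).
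$$
So after $n$ uses, $f^2\ge\mathsf A(K)^{-n}$.

The real protocol decodes with certainty. The second one therefore outputs the message with probability at least $\mathsf A(K)^{-n}$. But its output distribution does not depend on the message. Hence there are at most $\mathsf A(K)^n$ messages. ∎

**Proof of Theorem 4.** By [1, Theorem 5], the minimum of $\mathsf A(K)$ over cq-graphs compatible with $G$ is $\vartheta(G)$, and it is attained by a pure one (see also [24]). Proposition 14 then gives the statement for $C_{0,\rm box}$.

If $G$ is not complete, every compatible $K$ has two orthogonal outputs, so Proposition 14 also gives the statement for $C_{0,\rm F}$. If $G$ is complete, then $\vartheta(G)=1$, and the constant channel attains capacity zero. ∎

## VI. Conclusion and open problems

We have shown that PR boxes and ebits are as useful as arbitrary quantum no-signalling correlations for zero-error classical communication, up to $O(\log n)$ bits in $n$ channel uses. For the trine channel, boxes alone give rate $1$, while list codes give only $\log\frac32$. The gain comes from alternating quantum measurements with uses of the boxes.

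Several questions remain.

First, can the $O(\log n)$ ebits be removed for all cq-graphs? We have done so only for pure outputs. The obstacle in general is that the output supports may intersect.

Second, is the polynomial loss necessary? With unrestricted no-signalling correlations the loss for cq-graphs is a constant factor [5], whereas our decoder gives up one bit in each of its $O(\log n)$ rounds.

Third, what is the optimal trade-off between the communication rate and the rate at which boxes are consumed? Theorem 2 and Proposition 9 show that one box per bit is optimal for cq-graphs with no orthogonal outputs. For other graphs the answer would interpolate between the entanglement-assisted and the no-signalling assisted zero-error capacities.
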